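# The Projection Complexity of Active Exploration in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much optimization a fixed confidence Active Exploration problem requires. There are $K$ Gaussian arms and $m\le K$ convex alternatives, which the agent accesses through weighted projections. Up to logarithmic factors, $(m^2K/\varepsilon)^{1/3}$ projections are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimal asymptotic sample complexity, for all $\sqrt{m/K}\le\varepsilon\le K/m$. The upper bound comes from a new monotone ascent. The lower bound holds for every $\delta$-correct algorithm, randomized or not.

## 1 Introduction

An optimal Active Exploration strategy must draw the arms in proportions that solve a concave program. Garivier and Kaufmann [7] solve this program at each round. Ménard [11] showed that one step of gradient ascent per round is enough, and that a gradient amounts to a weighted projection on each alternative set. Later algorithms are built on the same operation [5, 14], and Jedra and Proutiere [8] showed that the proportions can be recomputed very rarely. These works reduce the cost of optimality, but they do not say how far it can be reduced.

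We answer this question in terms of the total number of projections. With $K$ arms and $m$ alternatives, a budget of $q$ projections forces a relative excess of samples of order
$$\varepsilon\approx m^2K/q^3,\qquad m\lesssim q\lesssim\sqrt{mK},$$
and this excess can be attained. For comparison, a cutting-plane method uses $\tilde O(K)$ gradients, that is, $\tilde O(mK)$ projections.

The closest earlier results concern a single affine alternative, where the program is dual to $\ell_\infty$ regression. Christiano et al. [4] discovered the exponent $1/3$ in that setting. Ene and Vladu [6] obtained $\tilde O(K^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ projections, and Carmon et al. [3] obtained $\tilde O(K^{1/3}\varepsilon^{-2/3})$. These methods average feasible points, which is not possible in a union of convex sets. Our bound covers unions and has a better dependence on $\varepsilon$.

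The lower bounds of [2, 3, 12, 15] concern other oracles. A lower bound for bandit algorithms must also allow randomization, since the samples themselves supply random bits.

Section 1.1 sets up the model, Section 1.2 states the lower bound, and Section 1.3 explains the exponents. Section 2 gives the matching algorithm. The longer proofs are in the appendices.

**Notation.** The simplex of $\mathbb R^K$ is $\Sigma_K$, the canonical basis is $(e_a)$, and $\mathbf 1$ is the all-ones vector. We write $|x|_p$ for the usual norms, $x_B$ for the restriction of $x$ to $B$, $\langle x,y\rangle_w=\sum_a w_ax_ay_a$, and $|x|_w^2=\langle x,x\rangle_w$. Products and inequalities between vectors are coordinatewise. Constants in $O(\cdot)$ are universal.

### 1.1 Problem description

We use the framework of [11]. Arm $a$ produces $\mathcal N(\mu_a,1)$ samples. The vector $\mu\in\mathbb R^K$, $K\geq2$, lies in one of $m+1$ nonempty, disjoint, open and convex sets $\mathcal S_0,\dots,\mathcal S_m$, whose index is $i(\mu)$. An algorithm is $\delta$-correct if, for all such $\mu$, it stops after an almost surely finite number $\tau_\delta$ of draws and returns $i(\mu)$ with probability at least $1-\delta$. Every such algorithm satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T^\star(\mu)$ [7, 11], where
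$$T^\star(\mu)^{-1}=\max_{w\in\Sigma_K}\ \min_{j\ne i(\mu)}\ \inf_{\lambda\in\mathcal S_j}\tfrac12|\mu-\lambda|_w^2 .$$

The agent knows $K$ and $m$, and learns about the sets only through *projections*. It chooses an index $j$, weights $w\in(0,\infty)^K$ and any center $c\in\mathbb R^K$, and receives
$$\Pi_j(w,c)=\operatorname*{arg\,min}_{\lambda\in\overline{\mathcal S_j}}|\lambda-c|_w^2 .$$
All other computation is free. Let $Q_\delta$ be the number of projections in the whole run.

The *projection complexity* $P(K,m,\varepsilon)$ is the infimum of the numbers $q$ for which some algorithm is $\delta$-correct for every family of sets and satisfies, for every family and every $\mu$,
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le(1+\varepsilon)T^\star(\mu),\qquad \limsup_{\delta\to0}\mathbb E_\mu[Q_\delta]\le q. \tag{1}$$

### 1.2 Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $1\le m\le K$ and $\varepsilon>0$,*
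$$P(K,m,\varepsilon)\ge\frac{c}{\log K}\min\left\{\Big(\frac{m^2K}{\varepsilon}\Big)^{1/3},\ \sqrt{mK}\right\}.$$

In particular, every asymptotically optimal algorithm needs $\Omega(\sqrt{mK}/\log K)$ projections on some problem. Appendix C derives the theorem from the following result, proved in Appendix B.

**Proposition 1 (Indistinguishable sets).** *Let $n,\rho,T$ be positive integers, let $\Lambda=\lceil\log_2n\rceil+1$, and assume $\rho T(\rho+T)\Lambda^2\le10^{-9}n$. There is a random pair $(C,C')$ of compact convex subsets of $\mathbb R^n$ with nonempty interior, taking finitely many values, such that*
$$\min_{x\in C}|x|_\infty\ge1+\frac{\rho}{4T},\qquad\min_{x\in C'}|x|_\infty\le1 .$$
*Moreover, if any randomized algorithm is run on $C$ and on $C'$ with the same seed, its first $\lceil T/2\rceil$ projections receive the same answers with probability at least $0.8$.*

The case $\rho=1$ has a consequence outside bandits. Suppose we must decide, with probability $2/3$, whether a convex body meets the cube $[-1,1]^n$ or stays at distance at least $n^{-1/2}$ from it. This takes $\Omega(\sqrt n/\log n)$ weighted projections, even with randomization.

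Interior point methods take $\tilde O(\sqrt n)$ Newton steps [13], and for the intersection of an affine set with a cube each step is a weighted projection. Adil, Jiang and Kyng [1] ask whether such high-accuracy methods can be accelerated, or whether this can be ruled out in some model. Proposition 1 rules it out for methods that use only the convexity of the set on which they project. Our hard sets are not affine, so it gives no bound for explicit linear programs.

### 1.3 Intuition: where do the exponents come from?

Call a *spike* a large coordinate of a projection on an arm of small weight. Raising that weight is cheap and increases the objective a lot, so large spikes cannot occur often. Small spikes disappear when $T$ projections on the same set are averaged, and the averages then certify that the weights are nearly optimal. This leads to about $mT$ routine projections and $K/(\varepsilon T^2)$ projections with a large spike. Balancing the two terms gives the rate.

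For the lower bound, we hide $T$ spikes in a chain, so that a query typically reveals only one. We then thicken the chain by Euclidean balls of decreasing radii, so that a random query tends to land near its beginning. A second chain of constraints prevents this thickening from erasing the spikes.

## 2 Monotone Ascent

We first consider the problem without noise. Let $C_1,\dots,C_m$ be nonempty closed convex sets that do not contain $0$, and put
$$f_j(w)=\inf_{\lambda\in C_j}|\lambda|_w^2,\qquad f=\min_jf_j,\qquad f^\star=\sup_{\Sigma_K}f .$$
If $\lambda_j$ is the projection of $0$ on $C_j$ for weights $\bar w_j$, we define the *model*
$$G_j(v)=\sum_a\bar w_{ja}\lambda_{ja}^2\Big(2-\frac{\bar w_{ja}}{v_a}\Big),\qquad v>0 .$$
It is concave and nondecreasing, and
$$G_j\le f_j,\qquad G_j(\bar w_j)=f_j(\bar w_j). \tag{2}$$
Indeed, every $x\in C_j$ satisfies $\langle\lambda_j,x\rangle_{\bar w_j}\ge|\lambda_j|_{\bar w_j}^2$, and $v_ax_a^2\ge2\bar w_{ja}\lambda_{ja}x_a-\bar w_{ja}^2\lambda_{ja}^2/v_a$. For affine sets, (2) is Lemma 4.3 of [6]. The use of weights that never decrease also comes from [4, 6].

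Given an accuracy $\eta>0$, set
$$\gamma=\frac{\min(\eta,1)}{20},\quad\kappa=\frac\gamma K,\quad L=5\log\frac{Km}{\gamma},\quad h=\frac\gamma L,$$
$$T=L^2\Big(\frac6\gamma+\Big(\frac K{m\eta}\Big)^{1/3}\Big),\qquad g=\frac{\eta\kappa T^2}{16L^2}.$$
The algorithm keeps one model per set. These define a soft minimum and a potential,
$$M(v)=-h\log\sum_je^{-G_j(v)/h},\qquad\Phi(v)=M(v)-|v|_1+\kappa\sum_a\log\frac{v_a}\kappa .$$
At the current weights $w$, they also define the probability vector $q_j=e^{(M(w)-G_j(w))/h}$. A fictitious clock $t$ decides when a model must be rebuilt.

> **Algorithm 1.** The input is $\eta>0$ and a positive $w^0\in\Sigma_K$.
>
> **Initialization.** Build all models with weights $w^0$. Rescale the sets and models by a common factor so that $f(w^0)=1-2\gamma$. Set $w=w^0+\kappa\mathbf 1$, $t=\gamma$ and $Y_j=\gamma/m$. Open an epoch. Opening an epoch marks every set as stale.
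>
> **Refresh**, whenever some set $j$ is stale.
> 1. Project $0$ on $C_j$ with weights $w$, and replace $G_j$.
> 2. Replace $w$ by the maximizer of $\Phi$ over $\{v\ge w\}$.
> 3. If $M(w)\ge(1-\gamma)|w|_1$, return $w/|w|_1$.
> 4. If step 2 raised $\Phi$ by at most $g$, unmark $j$.
> 5. If $M(w)$ has grown by more than $h$ since the epoch opened, open a new epoch.
>
> **Clock**, whenever no set is stale. Increase $t$, with $\mathrm dY_j=q_j\,\mathrm dt$, until one of the following occurs.
> - $t=1$: return "stop".
> - $t$ reaches $1+1/T$ times its value when the epoch opened: open a new epoch.
> - Some $Y_j$ reaches $1+1/T$ times its value at the last refresh of $j$: mark $j$ as stale.

Step 2 is an explicit, strictly concave program and uses no projection. It has a solution because $M$ is bounded above. The next result is proved in Appendix A.

**Proposition 2 (Improve or certify).** *Algorithm 1 makes $O\big(L^3(m/\gamma+(m^2K/\eta)^{1/3})\big)$ projections. If it returns weights $w$, they are positive and $f(w)\ge(1+\gamma)f(w^0)$. If it returns "stop", then $f^\star\le(1+\eta)f(w^0)$.*

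To reach accuracy $\varepsilon$, start from the uniform weights, whose value is at least $f^\star/K$. Let $\eta$ decrease through the numbers $2^k\varepsilon$, $k\geq 0$, from the smallest one that is at least $1$ down to $\varepsilon$. For each $\eta$, call Algorithm 1 on the latest weights until it says "stop".

The first value of $\eta$ needs $O(\log K)$ calls. Each later one needs $O(1)$ calls, since it starts with $f^\star\le(1+2\eta)f(w^0)$. Writing $\bar\varepsilon=\min(\varepsilon,1)$, we obtain positive weights with $(1+\varepsilon)f(w)\ge f^\star$ after
$$O\left(\log^4\!\Big(\frac{Km}{\bar\varepsilon}\Big)\Big[\Big(\frac{m^2K}{\varepsilon}\Big)^{1/3}+\frac m{\bar\varepsilon}\Big]\right) \tag{3}$$
projections.

We handle the noise by the classical scheme of estimating first and verifying afterwards [9, 10]. Let $b=\max(1,\log(1/\delta))$, and define $\zeta>0$ by $(1+\zeta)^2(1+\varepsilon/2)=1+\varepsilon$.

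> **Algorithm 2.** Run the following phases $k=1,2,\dots$, always with fresh samples.
>
> **Estimation.** Draw each arm $\lceil k\sqrt b\rceil$ times, and let $\tilde\mu$ be the vector of means. Project it on all sets. Unless it lies in exactly one closure $\overline{\mathcal S_i}$, go to the next phase.
>
> **Sampling rule.** Compute $w$ as above, with accuracy $\varepsilon/2$, for the sets $\overline{\mathcal S_j}-\tilde\mu$, $j\ne i$. Put
> $$\lambda_j=\Pi_j(w,\tilde\mu),\quad D_j=|\tilde\mu-\lambda_j|_w,\quad D=\min_{j\ne i}D_j,\quad n=\frac{2(1+\zeta)^2(b+k)}{D^2}.$$
> If $n>k^2b^2$, go to the next phase. Otherwise draw each arm $a$ exactly $\lceil nw_a\rceil$ times, and let $\hat\mu$ be the vector of means.
>
> **Stopping and decision rule.** Stop and answer $i$ if, for all $j\ne i$,
> $$X_j:=\frac{\langle\tilde\mu-\lambda_j,\hat\mu-\lambda_j\rangle_w}{D_j}\ge\frac D{1+\zeta}.$$

**Theorem 2.** *For all $K$, $m$ and $\varepsilon>0$, Algorithm 2 is $\delta$-correct and satisfies (1) with $q$ of order (3). Hence, for $\sqrt{m/K}\le\varepsilon\le K/m$,*
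$$P(K,m,\varepsilon)=\tilde\Theta\big((m^2K/\varepsilon)^{1/3}\big),$$
*where $\tilde\Theta$ hides only powers of $\log K$.*

The second statement follows from the first and Theorem 1, since $m/\bar\varepsilon\le(m^2K/\varepsilon)^{1/3}\le\sqrt{mK}$ in this range. We now prove the first.

### 2.1 $\delta$-correctness of Algorithm 2

Given $\tilde\mu$, each $X_j$ is Gaussian with variance at most $1/n$. Suppose $i\ne i(\mu)$ and take $j=i(\mu)$. Since $\lambda_j$ is a projection on a convex set containing $\mu$, the mean of $X_j$ is nonpositive. Phase $k$ therefore gives a wrong answer with probability at most
$$\exp\Big(-\frac{nD^2}{2(1+\zeta)^2}\Big)=e^{-b-k}.$$
These probabilities sum to less than $\delta$. Termination is shown below.

### 2.2 Samples and projections of Algorithm 2

Take $\alpha>0$ small, and suppose $|\tilde\mu-\mu|_\infty\le\alpha$. Then $i=i(\mu)$. The function $\sqrt{2/T^\star}$ is $1$-Lipschitz for $|\cdot|_\infty$ on $\mathcal S_i$, so $T^\star(\tilde\mu)\le T_\alpha$ for a number $T_\alpha$ that tends to $T^\star(\mu)$ as $\alpha\to0$. Thus
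$$D^2\ge\frac{2}{(1+\varepsilon/2)T_\alpha},\qquad n\le(1+\varepsilon)T_\alpha(b+k).$$
In particular, $n\le k^2b^2$ once $kb$ is large. Each $X_j$ has mean at least $D-\alpha$, and $\alpha\le\zeta D/(2+2\zeta)$ for $\alpha$ small enough. So, for large $kb$, phase $k$ fails to stop with probability at most
$$p_k=2Ke^{-\alpha^2k\sqrt b/2}+me^{-\zeta^2(b+k)/4}.$$
This proves that $\tau_\delta$ is almost surely finite.

Phase $k$ always uses $O(Kk^2b^2)$ draws. Hence, for small $\delta$,
$$\mathbb E_\mu[\tau_\delta]\le K(\sqrt b+2)+(1+\varepsilon)T_\alpha(b+1)+p_1b^2+\sum_{k\ge2}p_1^{k-1}O(Kk^2b^2).$$
Divide by $b$, and let $\delta$ and then $\alpha$ tend to zero. This gives the first part of (1). The expected number of phases tends to $1$, and each phase makes a number of projections of order (3). This gives the second part. ∎

## 3 Conclusion

Samples and projections trade off along the curve $\varepsilon q^3\approx m^2K$, and randomization does not improve it. For any fixed tolerance, $\tilde\Theta(m^{2/3}K^{1/3})$ projections are needed in total.

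Some questions are left open. For $\varepsilon<\sqrt{m/K}$, our bounds $\sqrt{mK}$ and $m/\varepsilon$ do not match. We have not counted the arithmetic cost of step 2, and a closed-form update with the same guarantee would be useful. Finally, the guarantee on the number of samples is asymptotic in $\delta$, and the trade-off at moderate confidence may differ.

## References

1. D. Adil, S. Jiang, R. Kyng. Acceleration meets inverse maintenance: faster $\ell_\infty$-regression. arXiv:2409.20030.
2. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
3. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
4. P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
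5. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
6. A. Ene, A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.
7. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
8. Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS, 2020.
9. Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
10. J. Kiefer, J. Sacks. Asymptotically optimum sequential inference and design. Ann. Math. Statist., 1963.
11. P. Ménard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165.
12. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
13. J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Programming, 1988.
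14. P.-A. Wang, R.-C. Tzeng, A. Proutiere. Fast pure exploration via Frank-Wolfe. NeurIPS, 2021.
15. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof of Proposition 2

By (2), the quantities $w$, $G_j(w)$, $M(w)$ and $\Phi(w)$ never decrease during the run, and $M\le f$. Since $f$ is homogeneous, returned weights have value at least $1-\gamma\ge(1+\gamma)f(w^0)$.

### A.1 Number of projections

Initially $M(w)\ge1-2\gamma-h\log m\ge1-3\gamma$, so $\Phi\ge-4\gamma$. Write $W=|w|_1$. After any refresh that does not end the run, Jensen's inequality gives
$$-4\gamma\le\Phi(w)\le-\gamma W+\gamma\log(W/\gamma).$$
Hence $W\le8+2\log(1/\gamma)\le\min(L,1/\gamma)$. Leaving aside a final successful refresh, we deduce the following.

- $\Phi$ grows by at most $\gamma L$ in total.
- $M$ grows by at most $L$ in total.
- For each $a$, the *level* $\lfloor\log_2(w_a/\kappa)\rfloor$ takes at most $L$ values, and $\log w_a$ grows by at most $L$.

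There are therefore at most $1+L/h+2TL$ epochs, and each $Y_j$ causes at most $2TL$ markings. The number of refreshes that do not unmark their set is at most
$$1+\frac{\gamma L}{g}=1+\frac{16KL^3}{\eta T^2}.$$
Every other refresh removes a mark. The total is $O(mL^2/\gamma+mTL+KL^3/(\eta T^2))$, which has the announced order.

### A.2 Properties of the models

Put $\tilde\lambda_{ja}=\bar w_{ja}\lambda_{ja}/w_a$ and $s_a=\kappa/w_a$. Since $\partial_aG_j(w)=\tilde\lambda_{ja}^2$, the optimality conditions of step 2 are
$$r_a^2+s_a\le1,\qquad\text{where }r_a^2:=\sum_jq_j\tilde\lambda_{ja}^2, \tag{4}$$
with equality if $w_a$ has just increased. They hold after each refresh, and hence while the clock runs.

While the clock runs, every model was built in the current epoch, by a refresh whose step 2 gained at most $g$. Moreover, $M$ has grown by at most $h$ in this epoch, and no $G_j(w)$ has decreased. Thus
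$$q_j\text{ is at most }e\text{ times any earlier value of }q_j\text{ in the same epoch.} \tag{5}$$

**Lemma 1.** *Suppose that step 2 of a refresh of $j$ moves $w$ to $w'$ and gains at most $g$. Let $q'$ be the resulting probability vector. Then $\sqrt{q'_j}\,|\lambda_{ja}|\le1+\sqrt{g/w_a}$ for all $a$.*

*Proof.* Let $x_a=w'_a/w_a$, and evaluate $r_a$ and $s_a$ at $w'$. The soft minimum is concave in $(G_1,\dots,G_m)$, so
$$M(w')-M(w)\ge\sum_iq_i'\big(G_i(w')-G_i(w)\big)=\sum_aw_a'r_a^2(x_a-1).$$
Next, $\kappa\log x_a\ge w'_as_a(1-1/x_a)$. The equality case of (4) gives $w'_a-w_a=w'_a(r_a^2+s_a)(1-1/x_a)$. Adding these relations,
$$g\ge\Phi(w')-\Phi(w)\ge\sum_aw_ar_a^2(x_a-1)^2 .$$
Finally, $\lambda_{ja}=x_a\tilde\lambda_{ja}$, so $\sqrt{q'_j}|\lambda_{ja}|\le r_ax_a\le1+r_a(x_a-1)$. ∎

Fix an arm $a$. Call a model *exceptional* if the refresh that built it changed the level of $w_a$, and *regular* otherwise. At most $L$ models are exceptional in the whole run.

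**Lemma 2.** *While the clock runs, $\sum_{j\text{ regular}}q_j\lambda_{ja}^2\le4eL$.*

*Proof.* Consider the current regular models that were built at a given level. Just after the last of them was built, all of them were in place and $w_a$ was still at that level. They then satisfied $|\tilde\lambda_{ja}|\ge|\lambda_{ja}|/2$. By (4) at that moment and by (5), their contribution is now at most $4e$. Sum over the levels. ∎

### A.3 The certificate

Suppose the algorithm returns "stop". Integrals below are over $t\in[\gamma,1]$, and $Y_j$ denotes the final value. Thus $Y_j=\gamma/m+\int q_j$ and $\sum_jY_j=1$. For the fixed arm $a$, define
$$V_a=\Big(Y_j^{-1/2}\int q_j\lambda_{ja}\Big)_{j\le m},\qquad\sigma=\gamma+\int s_a .$$
We split $\lambda_{ja}$ into $\tilde\lambda_{ja}$ and the remainder, and we split the remainder according to the type of the model.

*Main term.* By Cauchy–Schwarz and (4), the part of $V_a$ coming from $\tilde\lambda$ has squared norm at most $\int r_a^2\le1-\sigma$.

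*Regular models.* Let $\ell_j=\log(w_a/\bar w_{ja})$, so that $|\lambda_{ja}-\tilde\lambda_{ja}|\le|\lambda_{ja}|\ell_j$. During the life of one model, $\int q_j$ is at most $Y_j/T$, and $\ell_j$ is at most the growth of $\log w_a$ over that life. Summing over the successive models of $j$ gives $\int q_j\ell_j\le LY_j/T$.

Similarly, an epoch lasts at most $1/T$, and every $\ell_j$ is at most the growth of $\log w_a$ over the epoch. Lemma 2 then gives
$$\sum_j\int_{\rm regular}q_j\lambda_{ja}^2\ell_j\le\frac{4eL^2}T.$$
By Cauchy–Schwarz, this part of $V_a$ has squared norm at most $4eL^3/T^2$.

*Exceptional models.* Consider one that is built at clock time $t$ and then used by the clock, with the notation of Lemma 1. Over its life, $\int q_j$ is at most $Y_j/T$. By (5), it is also at most $eq'_jt/T$. Bounding it by the geometric mean of these two numbers, the model contributes a norm of at most
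$$\frac{\sqrt{etq'_j}\,|\lambda_{ja}|}{T}\le\frac2T\Big(1+\sqrt{\frac{gt}{w_a}}\Big).$$
Here $w_a$ is the weight just before the refresh. Since $s_a$ is nonincreasing and at most $1$, we have $t\kappa/w_a\le\sigma$. All the exceptional models together therefore contribute at most
$$\frac{2L}T\Big(1+\sqrt{\frac{g\sigma}\kappa}\Big)=\frac{2L}T+\frac{\sqrt{\eta\sigma}}2.$$

Adding the three parts and applying Cauchy–Schwarz once more, we obtain, for every $a$,
$$|V_a|_2\le\sqrt{1-\sigma}+\frac{\sqrt{\eta\sigma}}2+\frac{6L^{3/2}}T\le(1+\gamma)\sqrt{1+\eta/4}.$$

Let $y_j=\int q_j$ and $\bar\lambda_j=y_j^{-1}\int q_j\lambda_j$. By convexity, $\bar\lambda_j\in C_j$. So, for every $v\in\Sigma_K$,
$$\sum_av_a|V_a|_2^2=\sum_j\frac{y_j^2}{Y_j}|\bar\lambda_j|_v^2\ge f(v)\frac{(\sum_jy_j)^2}{\sum_jY_j}=(1-\gamma)^2f(v).$$
Since $\gamma=\min(\eta,1)/20$, we conclude that
$$\frac{f^\star}{f(w^0)}\le\frac{(1+\gamma)^2(1+\eta/4)}{(1-\gamma)^2(1-2\gamma)}\le(1+8\gamma)(1+\eta/4)\le1+\eta.\qquad∎$$

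## B Proof of Proposition 1

The notation of this appendix is independent of Section 2. Hiding a chain behind decreasing offsets is an idea of Nemirovski [12]. The balls below play a role similar to the wall function of Bubeck et al. [2].

### B.1 The sets

Set
$$r=1200\rho^2,\quad\ell=r\lceil4T/\rho\rceil,\quad\sigma=2\sqrt{r/n},\quad\gamma=100\Lambda\sigma,\quad R=\gamma T,\quad\beta=\gamma R .$$
The assumption on $n$ gives $T(1+r+\ell)\le n/1000$ and $\beta T\le\rho/4$.

For $t=1,\dots,T$, draw *block* $t$ uniformly among the unused coordinates. It consists of a coordinate $a_t$, a set $D_t$ of size $r$ and a set $H_t$ of size $\ell$, all disjoint. Let $B_t=D_t\cup\{a_t\}$, and let $U_t$ be the set of coordinates still unused after $t$ blocks. Define
$$v_t=\frac r\ell\mathbf 1_{H_t}-\mathbf 1_{D_t},\qquad u_t=\frac{v_t}2+\rho e_{a_t},\qquad z_t=\mathbf 1+\sum_{s\le t}v_s,\qquad y_t=z_{t-1}+u_t .$$
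We also put $u_{T+1}=0$, so that $y_{T+1}=z_T$, and $R_t=\gamma(2T-t)$.

For $k\le T+1$, let $C_k$ be the set of points $\sum_{t\le k}p_ty_t+d$, where $p\in\Sigma_k$ and
$$|d|_2\le\sum_{t\le k}p_tR_t,\qquad\sum_{s\le t}|d_{B_s}|_2\le\beta t\quad\text{for all }t\le\min(k,T). \tag{6}$$
This set is compact and convex, has nonempty interior, and depends only on the first $\min(k,T)$ blocks.

Let $\xi=\rho/(4T)$. Every $x\in C_T$ satisfies $\sum_tx_{a_t}\ge T+\rho-\beta T$, hence $|x|_\infty\ge1+3\xi$. On the other hand, $z_T\in C_{T+1}$ and $|z_T|_\infty\le1+\min(\xi,1)$. The ratio of these two bounds is at least $1+\xi$.

We take for $C$ and $C'$ the sets $C_T$ and $C_{T+1}$ divided by $1+\min(\xi,1)$. It remains to show that $C_T$ and $C_{T+1}$ are hard to tell apart.

For a vector $g$ determined by the first $t-1$ blocks, we have, conditionally on these blocks,
$$\mathbb E\langle g,v_t\rangle=0,\qquad\max\big\{\mathbb E\langle g,v_t\rangle^2,\ \mathbb E(\rho g_{a_t})^2,\ \mathbb E|g_{B_t}|_2^2\big\}\le\sigma^2|g|_2^2. \tag{7}$$
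Indeed, $v_t$ is a uniformly permuted zero-sum vector on $U_{t-1}$, so $\mathbb E\langle g,v_t\rangle^2\le|g|_2^2|v_t|_2^2/(|U_{t-1}|-1)$. Here $|v_t|_2^2\le2r$ and $|U_{t-1}|-1\ge n/2$. The other two bounds follow by linearity of expectation.

### B.2 One query

Fix $k\le T$ and a query $(w,c)$ determined by the first $k-1$ blocks. Let $x=\sum_tp_ty_t+d$ be the projection on $C_k$, and put $\nu=w(c-x)$.

The constraints (6) are strict at $d=0$, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Fix a solution $(p,d)$ and its multipliers by any deterministic rule. If the multiplier of the ball constraint is positive, then $R\le|d|_2\le2R$, and we write this multiplier as $\kappa|d|_2$. Otherwise we put $\kappa=0$. The conditions include the following.

- **(a)** $p$ is supported on the maximizers of $t\mapsto\langle\nu,y_t\rangle+\kappa|d|_2R_t$.
- **(b)** $\nu=\kappa d$ on $H_k\cup U_k$.
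- **(c)** $\nu=\kappa'd$ on $B_k$ for some $\kappa'\ge\kappa$. If $\kappa'>\kappa$, then $|d_{B_k}|_2\ge\beta$.

To see (c), note that the only prefix constraint involving $B_k$ is the $k$-th one. If its multiplier $\pi_k$ is positive, it is tight. The previous constraint then forces $|d_{B_k}|_2\ge\beta$, and $\kappa'=\kappa+\pi_k/|d_{B_k}|_2$.

Call the solution *good* if
$$\langle\nu,z_k-y_k\rangle\le\kappa|d|_2\,\gamma/2. \tag{8}$$

**Lemma 3.** *Given the first $k-1$ blocks, the solution is good with probability at least $0.96$.*

*Proof.* Write $B=B_k$, $u=u_k$ and $u'=z_k-y_k=v_k/2-\rho e_{a_k}$. Let $\tilde c$ be the restriction of $c-\mathbf 1$ to $U_{k-1}$, and put $\theta_a(s)=w_a/(w_a+s)$. Let $s_0$ be the least $s\ge0$ such that $|\theta(s)\tilde c|_2\le3R$, and let $g=\theta(s_0)\tilde c$. Neither $s_0$ nor $g$ depends on block $k$.

Each of the following events fails with probability at most $0.01$.

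1. *At least $12\rho^2$ coordinates of $D_k$ have weight at least $w_{a_k}$.* Indeed, $a_k$ is uniform in $B$ given $B$.

2. *$|g_{B\cup H_k}|_2\le2R$.* This is Markov's inequality, since the block occupies at most a fraction $1/500$ of $U_{k-1}$.

3. *$|g_B|_2\le\beta/3$.* By (7), the failure probability is at most $81\sigma^2/\gamma^2$.

4. *$|\langle\theta(s)\tilde c,u'\rangle|\le\gamma R/2$ for all $s\ge s_0$.* Order the coordinates by decreasing weight. In this order, the ratio $\theta_a(s)/\theta_a(s_0)$ is nonincreasing and lies in $[0,1]$. By Abel summation, it suffices to bound the partial sums of $g_au'_a$. Each partial sum splits into at most $\Lambda$ sums over dyadic intervals. By (7), the sum over an interval $I$ has second moment at most $\frac94\sigma^2|g_I|_2^2$. The largest absolute partial sum thus has second moment at most $\frac94\Lambda^2\sigma^2|g|_2^2$, and the failure probability is at most $81\Lambda^2\sigma^2/\gamma^2$.

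Assume all four events, and write $\theta=\theta(\kappa)$ and $\theta'=\theta(\kappa')$. On $U_{k-1}$ we have $x=\mathbf 1+p_ku+d$. So (b) and (c) give
$$d=\theta(\tilde c-p_ku)\ \text{ on }H_k\cup U_k,\qquad d=\theta'(\tilde c-p_ku)\ \text{ on }B.$$

We claim that $\kappa\ge s_0$. Otherwise $s_0>0$, so $|g|_2=3R$. Event 2 would then give $|d|_2\ge|g_{U_k}|_2\ge\sqrt5R$, contradicting (6).

By event 1, $\rho^2\theta'_{a_k}\le\frac1{12}\sum_{a\in D_k}\theta'_a$. Since $\theta'\le1$, it follows that
$$\sum_{a\in B}\theta'_au_au'_a=\frac14\sum_{a\in D_k}\theta'_a-\rho^2\theta'_{a_k}\ge\frac12|(\theta'u)_B|_2^2 .$$
We also have $u_au'_a\ge0$ on $H_k$, $|u_a|=|u'_a|$ everywhere, and the identity $\kappa'\theta'=\kappa\theta+(\kappa'-\kappa)\theta\theta'$. Hence
$$\langle\nu,u'\rangle\le\kappa\langle\theta\tilde c,u'\rangle+(\kappa'-\kappa)\,|(\theta\tilde c)_B|_2\,|(\theta'u)_B|_2-\frac{\kappa'p_k}2|(\theta'u)_B|_2^2 .$$

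The last two terms have a nonpositive sum. This is clear if $\kappa'=\kappa$. Otherwise, event 3 gives $|(\theta'\tilde c)_B|_2\le|(\theta\tilde c)_B|_2\le\beta/3$, and (c) then gives
$$p_k|(\theta'u)_B|_2\ge2\beta/3\ge2|(\theta\tilde c)_B|_2 .$$
By event 4, the first term is at most $\kappa\gamma R/2\le\kappa|d|_2\gamma/2$. This proves (8). ∎

### B.3 The later blocks

The *expiry time* $E_k$ of the solution is the first $s\in\{k+1,\dots,T+1\}$ at which
$$\langle d,y_s-z_k\rangle>\frac\gamma2|d|_2(s-k),\qquad\text{or}\qquad s\le T\ \text{ and }\sum_{k<i\le s}|d_{B_i}|_2>\beta(s-k). \tag{9}$$
We put $E_k=\infty$ if there is no such $s$.

*If the solution is good and $E_k=\infty$, then $x$ is also the projection on $C_T$ and on $C_{T+1}$.* Indeed, the new constraints in (6) hold. The vector $y_s-z_k$ is supported on $U_k$, so (b), (8) and the failure of (9) give, for all $s>k$,
$$\langle\nu,y_s-y_k\rangle\le\kappa|d|_2\gamma(s-k)=\kappa|d|_2(R_k-R_s).$$
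Thus (a) still holds. All the optimality conditions are then satisfied when the new coefficients $p_s$ and the new multipliers are set to zero.

**Lemma 4.** $\mathbb E\big[(E_k-k+1)\mathbf 1_{\{E_k<\infty\}}\big]\le0.03$.

*Proof.* Condition on the first $k$ blocks, which fixes $d$. Let $J$ be a power of two, and consider the indices with $J\le s-k<2J$.

We have $\langle d,y_s-z_k\rangle=\sum_{k<i<s}\langle d,v_i\rangle+\langle d,u_s\rangle$. By (7) and Doob's inequality, the maximum of its square over these indices has mean at most
$$2\big(8J+\tfrac92J\big)\sigma^2|d|_2^2=25J\sigma^2|d|_2^2.$$
So the first event in (9) occurs in this range with probability at most $100\sigma^2/(\gamma^2J)$.

Each $|d_{B_i}|_2$ has conditional second moment at most $4\sigma^2R^2$, and hence conditional mean at most $2\sigma R\le\beta/2$. Apply the maximal inequality to the centered sums. The second event occurs in this range with probability at most $8J\sigma^2R^2/(\beta J/2)^2=32\sigma^2/(\gamma^2J)$.

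In this range $s-k+1\le2J$, and there are at most $\Lambda$ values of $J$. The expectation is therefore at most $264\Lambda\sigma^2/\gamma^2\le0.03$. ∎

### B.4 Many queries

The failure probabilities above are too large for a union bound over $T$ queries. Instead we simulate the algorithm and rewind it whenever an answer expires.

Fix the seed, and pad the algorithm with dummy queries so that it never halts. We maintain a stack of query–answer pairs, initially empty. At stage $k=1,\dots,T$, we do the following.

1. Take the query that the algorithm makes after the transcript on the stack.
2. Reveal block $k$, compute the projection on $C_k$, and push it if the solution is good.
3. Remove every element of the stack that expires at time $k$, together with everything above it.

At stage $T+1$, we perform only step 3.

The query of stage $k$ depends only on the first $k-1$ blocks, so Lemmas 3 and 4 apply. If the element of stage $k$ is absent from the final stack, then either its solution was not good, or $k\in[i,E_i]$ for some stage $i$ with $E_i<\infty$. The expected number of absent elements is thus at most $0.04T+0.03T$. By Markov's inequality, the final stack has at least $T/2$ elements with probability at least $0.86$.

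Each query on the final stack is the one that follows the elements below it. Each answer is the projection on both $C_T$ and $C_{T+1}$. The stack is therefore a common beginning of the two true transcripts. Averaging over the seed proves Proposition 1. ∎

## C Proof of Theorem 1

Write $b=\log(1/\delta)$. We use a standard change of measure.

**Lemma 5.** *Suppose $0\in\mathcal S_0$, and suppose another set of the family contains a point $\lambda$ supported on a group of arms $A$. Let $N_A$ be the number of draws in $A$ made by a $\delta$-correct algorithm. If $0<x<2/|\lambda|_\infty^2$, then $\mathbb P_0(N_A\le xb)\to0$ as $\delta\to0$.*

*Proof.* Write $x|\lambda|_\infty^2/2=1-2\alpha$. Let $A_t$ be the $t$-th arm drawn and $Z_t$ the sample obtained. The log-likelihood ratio of $0$ against $\lambda$ is
$$\sum_t\lambda_{A_t}^2/2-\sum_t\lambda_{A_t}Z_t.$$
On $\{N_A\le xb\}$, the first sum is at most $(1-2\alpha)b$. The second sum, stopped after $\lfloor xb\rfloor$ draws in $A$, is a martingale under $\mathbb P_0$ with variance at most $2b$. The answer $0$ has probability at least $1-\delta$ under $0$ and at most $\delta$ under $\lambda$. Hence
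$$\mathbb P_0(N_A\le xb)\le\delta+\frac2{\alpha^2b}+e^{(1-\alpha)b}\delta\longrightarrow0.\qquad∎$$

Consider an algorithm that satisfies (1).

**Step 1: $q\ge m/2$.** For small $\alpha>0$, take $\mathcal S_0=(-\alpha,\alpha)^K$ and $\mathcal S_j=(j,j+1)\times(-\alpha,\alpha)^{K-1}$. Then $T^\star(0)=2$. If $q<m/2$, then for each small $\delta$, some $\mathcal S_j$ with $j\ge1$ is never queried with probability at least $1/2$.

On that event, the run is unchanged when $\mathcal S_j$ is replaced by $(\alpha,2\alpha)\times(-\alpha,\alpha)^{K-1}$. Lemma 5 then gives $\liminf\mathbb E_0[\tau_\delta]/b\ge\alpha^{-2}$. This contradicts (1) for $\alpha$ small enough.

**Step 2: the hard problems.** Let $n=\lfloor K/m\rfloor-1$. Let $\rho$ and $T$ satisfy the assumption of Proposition 1, and put $\xi=\rho/(4T)$. We show that
$$q\le mT/10\quad\Longrightarrow\quad\varepsilon\ge\xi+\xi^2/2. \tag{10}$$

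Form $m$ disjoint groups, each made of $n$ arms and one marker arm. Draw independent pairs $(C^j,C'^j)$ from Proposition 1. Let $\mu=0$ and $\mathcal S_0=(-\frac12,\frac12)^K$. Let $\mathcal S_j$ consist of the vectors such that:

- the marker of group $j$ lies in $(\frac12,1)$;
- the other $n$ coordinates of group $j$ form a point in the interior of $C^j$;
- all remaining coordinates lie in $(-\frac12,\frac12)$.

These sets are open, convex and disjoint. They remain so if some $C^j$ is replaced by $C'^j$.

Let $\Delta_j=\min_{x\in C^j}|x|_\infty\ge1+\xi$. By the minimax theorem, $\max_{w\in\Sigma_n}\min_{x\in C^j}|x|_w^2=\Delta_j^2$. Giving group $j$ a total weight proportional to $\Delta_j^{-2}$ shows that
$$T^\star(0)\le H:=\sum_j\frac2{\Delta_j^2}\le\frac{2m}{(1+\xi)^2}.$$

From now on, probabilities and expectations include the draw of the pairs. They take finitely many values, so limits in $\delta$ can be averaged over them.

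Let $\mathcal A_j$ be the event that the run is unchanged when $C^j$ is replaced by $C'^j$. A projection on $\overline{\mathcal S_j}$ amounts to one projection on $C^j$. We may therefore apply Proposition 1, treating the samples and the other pairs as part of the seed. If $Q^j$ counts the projections on $\overline{\mathcal S_j}$, we obtain
$$\mathbb P(\mathcal A_j)\ge0.8-2\,\mathbb E[Q^j]/T.$$
If $q\le mT/10$, this gives $\sum_j\mathbb P(\mathcal A_j)\ge m/2$ for small $\delta$.

Let $N_j$ count the draws in group $j$, and fix $\alpha>0$. Apply Lemma 5 to the original family and to the modified one. With probability tending to $1$, we have $N_j/b\ge2/\Delta_j^2-\alpha$, and also $N_j/b\ge2-\alpha$ if $\mathcal A_j$ occurs. Hence, with probability tending to $1$,
$$\frac{N_j}b\ge\frac2{\Delta_j^2}+2\big(1-(1+\xi)^{-2}\big)\mathbf 1_{\mathcal A_j}-\alpha .$$
Sum over $j$, take expectations, let $\delta$ and then $\alpha$ tend to zero, and compare with (1). We find
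$$m\big(1-(1+\xi)^{-2}\big)\le\varepsilon\,\mathbb E[H]\le2m\varepsilon(1+\xi)^{-2},$$
which is (10).

**Step 3: choice of parameters.** For a small universal constant $c_1$, let
$$x=\frac{c_1}{\log K}\min\Big\{\Big(\frac K{m\varepsilon}\Big)^{1/3},\Big(\frac Km\Big)^{1/2}\Big\}.$$
If $x<1$, the theorem follows from Step 1. Otherwise $K/m\ge4$, so $n\ge K/(2m)$.

Take $T=\lfloor x\rfloor$ and $\rho=\lfloor4T\xi_0\rfloor+1$, where $\xi_0>0$ solves $\xi_0+\xi_0^2/2=\varepsilon$. Then
$$\rho T(\rho+T)\le T^2(1+4T\xi_0)(2+4\xi_0)\le2T^2+32\varepsilon T^3 .$$
Since $\Lambda=O(\log K)$, the assumption of Proposition 1 holds when $c_1$ is small enough. As $\xi>\xi_0$, implication (10) yields $q>mT/10\ge mx/20$. ∎
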